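# Tensor Rank under Weak Equivalence of Latent-Variable PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a latent-variable PCFG is parsed by tensor decomposition, the cubic term of the running time is proportional to the rank of its branching rules. We ask whether this rank can be lowered by passing to another grammar with the same sentence probabilities. The new grammar may have any size, different trees and complex weights. We prove that nothing can be gained for almost every $m$-state grammar that has rules wrapping a constituent in two words and a large enough polynomial vocabulary. The least attainable rank is exactly that of the original tensor, which exceeds $m^2/3$. In contrast, we exhibit PCFGs whose rank drops from above $m^2/3$ to at most $2m$ with negative weights, and does not drop at all without them. For generic grammars with all binary rules we prove a lower bound of order $m^{3/2}$ over every vocabulary.

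## 1 Introduction

Latent-variable PCFGs (L-PCFGs; [10]) attach an $m\times m\times m$ tensor to each binary rule, where $m$ is the number of latent states. Cohen and Collins [3] made inference faster by replacing each tensor with a sum of $r$ rank-one terms, and noted that $r=m^2$ always gives an exact decomposition. Later parsers based on this idea [4, 14, 15] spend $\mathcal O(rN^3)$ time on the split points of a sentence of length $N$. Their remaining work is quadratic in $N$.

This rank is measured on one particular grammar, yet many grammars define the same distribution over sentences. One may add states, rebracket constituents, or let derivations cancel. Minimization is well understood when trees must be preserved [12], and the numbers of non-terminals and rules needed for a language are classical measures [7]. Neither theory tells us whether *the rank belongs to the distribution or only to the grammar that presents it*. We have not found this question in the literature. One difficulty is that any finite list of sentence probabilities can be matched with no branching rules at all.¹

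We answer the question with three results.

- With wrapping rules and at least $50m^6$ words, the rank of almost every L-PCFG is optimal among all equivalent grammars (Theorem 4.4).
- Exceptions exist, and the saving can be a factor of order $m$. For each stochastic tensor $T$ we give a PCFG that needs rank $\operatorname{rank}(T)$ with nonnegative weights, but at most $2m$ with real weights (Theorem 5.1).
- For every vocabulary, almost every L-PCFG with all binary rules needs rank $\Omega(m^{3/2})$ (Theorem 5.2).

The closest techniques come from the study of ambiguity through generating series [5]. Makarov [9] and Koechlin [8] showed that the denominators arising from a bounded language factor into polynomials in pairs of letters. Our Lemma 3.1 refines Makarov's decomposition so that it keeps track of the tensor. The main new step is Lemma 4.1, which shows that poles of high order cannot be used to save rank. In spirit the result resembles Strassen's theorem that divisions do not help to compute quadratic forms [13]. Savings from signed parameters are known for tensor networks of fixed shape [6]; here the shape of the derivations is free as well.

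Notation and background occupy §2–3. The main theorem is proved in §4, small vocabularies are treated in §5, and §6 concludes.

## 2 Notation

We write $[m]=\{1,\dots,m\}$, $\xi\cdot\eta=\sum_s\xi_s\eta_s$ and $\langle \xi,\eta,\zeta\rangle=\sum_s\xi_s\eta_s\zeta_s$. A tensor $T$ is identified with the form $T(\xi,\eta,\zeta)=\sum T_{ijk}\xi_i\eta_j\zeta_k$. An argument left open is marked by a dot, so $T(\cdot,\eta,\zeta)$ is a vector. "Almost every" refers to Lebesgue measure.

**Definition 1.** *The rank of $T$ is the least $r$ for which there are complex matrices $U,V,W$ with $r$ rows such that $T(\xi,\eta,\zeta)=\langle U\xi,V\eta,W\zeta\rangle$.*

If $T_{ijk}=T'(\xi_i,\eta_j,\zeta_k)$ for some vectors $\xi_i,\eta_j,\zeta_k$, then $\operatorname{rank}T\le\operatorname{rank}T'$. Every $m\times m\times m$ tensor has rank at most $m^2$. The tensors of rank at most $r$ lie in a variety of dimension at most $r(3m-2)$, so almost every real tensor has rank above $m^2/3$.

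## 3 Grammars and Their Ranks

This section defines the quantity we study and describes the generating series of an arbitrary grammar.

### 3.1 Sentence Rank

A *grammar* $G$ has a finite vocabulary $\Sigma$, a finite set of states, a start vector $\pi$, and finitely many rules with complex weights. The rules are of three kinds:

- *terminal* rules $h\to s$, where $s$ is a nonempty string;
- *linear* rules $h\to s\,h'\,s'$, where the string $ss'$ is nonempty;
- *branching* rules $h\to h'\,h''$, whose weights $T_{hh'h''}$ form the *branching tensor*.

The weight $p_G$ of a sentence is the sum, over its derivations, of the start weight times the product of the rule weights. Two grammars are (weakly) *equivalent* if they give every sentence the same weight.

**Definition 2.** *The rank of a grammar is the rank of its branching tensor. The sentence rank $\operatorname{sr}(G)$ is the least rank of a grammar equivalent to $G$.*

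Only branching rules involve a sum over split points, so only they contribute to the $N^3$ term of the inside algorithm.

An L-PCFG in the sense of [3] has in-terminals, which rewrite by binary rules, and pre-terminals, which emit words. Summing out the pre-terminals gives a grammar as above. Its states are the annotated in-terminals, and its branching tensor has the blocks $T^{a\to b\,c}$ for in-terminals $a,b,c$. The same holds when the tensors are replaced by signed approximations.

**Substitution** Let $\Gamma$ be another vocabulary and let $\varphi:\Gamma\to\mathbb C^\Sigma$. Replace each non-branching rule with words $x_1,\dots,x_k$ by all rules with words $g_1,\dots,g_k\in\Gamma$ in the same positions, multiplying its weight by $\prod_t\varphi(g_t)_{x_t}$. The resulting grammar $G^\varphi$ has the same branching tensor, and
$$p_{G^\varphi}(g_1\dots g_N)=\sum_{x_1\dots x_N}p_G(x_1\dots x_N)\prod_t\varphi(g_t)_{x_t}.$$
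Substitution therefore preserves equivalence, which gives
$$\operatorname{sr}(G^\varphi)\le\operatorname{sr}(G).\tag{1}$$

### 3.2 Sentences with Three Blocks

Suppose the vocabulary contains *markers* $x_i,y_j,z_k$ for $i,j,k\in[m]$, and disjoint sets $\mathcal A,\mathcal B,\mathcal C$ of other words. Treat the words of these sets as vectors $a,b,c$ of commuting variables. Let $F_{ijk}(a,b,c)$ be the sum, over all sentences in
$$x_i\,\mathcal A^*\,y_j\,\mathcal B^*\,z_k\,\mathcal C^*,$$
of the weight of the sentence times the product of its non-marker words.

Let $H(a)$ be the vector, indexed by states, of the series of derivations with yield in $\mathcal A^+$. It solves a polynomial system whose Jacobian at the origin is the identity. Hence it converges near $0$ and is algebraic over $\mathbb C(a)$, as in [2]. Define $H(b)$ and $H(c)$ in the same way. We use the fields $\mathbb K_c=\mathbb C(c,H(c))$, $\mathbb K_{ab}=\mathbb C(a,b,H(a),H(b))$, and so on.

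**Lemma 3.1.** *For any grammar, with branching tensor $T'$,*
$$F_{ijk}=T'(X_i,Y_j,Z_k)+T'(X_0,Y_{ij},Z_k)+E_{ijk}.\tag{2}$$
*Here $X_0$, $X_i$ and $Z_k$ are vectors over $\mathbb K_c$, $\mathbb K_{ac}$ and $\mathbb K_{bc}$ respectively, and $Y_j,Y_{ij}$ are vectors over $\mathbb K_{ab}$. The term $E_{ijk}$ is a finite sum of products $fg$ with $f\in\mathbb K_{ac}$ and $g\in\mathbb K_{ab}\cup\mathbb K_{bc}$. All these entries and factors are power series, and their coefficients are nonnegative if the weights of the grammar are.*

*Proof.* The *type* of a node is the set of markers in its yield. A subtree of empty type lies within one block, and such subtrees sum to $H(a)$, $H(b)$ or $H(c)$. The nonempty types are $x,y,z,xy,yz,xyz$. Let $I^\tau$ be the vector of inside series of type $\tau$.

Let $M(a,b)$ be the matrix of one-step expansions that add only $\mathcal A$-words on the left and only $\mathcal B$-words on the right. It is the sum of the appropriate linear rules, $T'(\cdot,H(a),\cdot)$ and $T'(\cdot,\cdot,H(b))$. It has no constant term, so $R(a,b)=\sum_{p\ge0}M(a,b)^p$ is defined and has entries in $\mathbb K_{ab}$. Define $R$ for the other pairs of blocks similarly, with $0$ denoting an empty side.

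A derivation of type $\tau$ begins with a maximal chain of nodes of that type. For the six types in the order listed, these chains sum to $R(0,a)$, $R(a,b)$, $R(b,c)$, $R(0,b)$, $R(a,c)$ and $R(0,c)$. The last node of the chain either branches into two smaller nonempty types, or uses a non-branching rule that emits a marker. The second case contributes a polynomial, times the series of the child if there is one.

It follows in turn that $I^x$ has entries in $\mathbb K_a$, that $I^y$ and $I^{xy}$ have entries in $\mathbb K_{ab}$, and that $I^z$ has entries in $\mathbb K_{bc}$. Moreover,
$$I^{yz}=R(a,c)\big[T'(\cdot,I^y,I^z)+e\big],\qquad I^{xyz}=R(0,c)\big[T'(\cdot,I^{xy},I^z)+N_iI^{yz}+e'\big].$$
The matrix $N_i$ is $T'(\cdot,I^x,\cdot)$ plus the linear rules whose only marker is $x_i$, so its entries lie in $\mathbb K_{ac}$. The vectors $e,e'$ come from non-branching rules that emit $y_j$ or $z_k$. The child of such a rule cannot contain both markers, so its series lies in $\mathbb K_{ab}$ or $\mathbb K_{bc}$.

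Since $F_{ijk}=\pi\cdot I^{xyz}$, Eq. 2 holds with $X_0=\pi^\top R(0,c)$, $X_i=X_0N_iR(a,c)$, $Y_j=I^y$, $Y_{ij}=I^{xy}$ and $Z_k=I^z$. $\square$

## 4 Rigidity of the Rank

We will arrange that $F_{ijk}$ is essentially $T_{ijk}/(uvw)$, for polynomials $u(a,b)$, $v(b,c)$ and $w(a,c)$. If all poles on the right of Eq. 2 were simple, a triple residue would give $\operatorname{rank}T\le\operatorname{rank}T'$. But a competing grammar may have poles of any order, which cancel in the sum. We show in §5.1 that this can really lower the rank. Here we show that it cannot when $u,v,w$ involve many separate variables.

### 4.1 Cancellation of Poles

Let $\alpha,\beta\in\mathbb C^D$ and $s=1-\alpha\cdot\beta$. Let $\lambda$ be a vector of further variables and $t$ one more variable. Fix an integer $\ell\ge1$ and a polydisc $\Omega$ centred at a point where $s=t=0$.

A congruence modulo $(s^p,t^\ell)$ means that the coefficients of $t^0,\dots,t^{\ell-1}$ in the difference are divisible by $s^p$. Locally this is membership in the ideal $(s^p,t^\ell)$, so it does not depend on the other coordinates.

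**Lemma 4.1.** *For each $\iota$ in an arbitrary index set, let $\phi_\iota=f_\iota g_\iota$, where $f_\iota(\alpha,\lambda,t)$ is a $1\times e$ matrix and $g_\iota(\beta,\lambda,t)$ is an $e\times r$ matrix, both holomorphic on $\Omega$. Suppose $D>er$. Then arbitrarily close to the centre there is a point $P$, with $s=t=0$, that has the following property.*

*If $Y(\alpha,\beta,\lambda)\in\mathbb C^r$ and the functions $\psi_\iota$ are holomorphic on $\Omega$, and*
$$\phi_\iota Y\equiv s^{\ell-1}\psi_\iota \pmod{(s^\ell,t^\ell)}\quad\text{for all }\iota,$$
*then there is $Y^*(\alpha,\beta,\lambda)$, holomorphic near $P$, such that*
$$\phi_\iota Y^*\equiv\psi_\iota\pmod{(s,t^\ell)}\quad\text{for all }\iota.$$

*Proof.* Write $\phi_\iota=\sum_q\phi_{\iota,q}t^q$. Let $M$ be the matrix with rows $\phi_{\iota,q}$, for all $\iota$ and all $q<\ell$. Let $\rho\le r$ be its rank over the meromorphic functions. We first show that this rank does not drop identically on $s=0$.

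Choose a basis $\phi_{\iota_1,q_1},\dots,\phi_{\iota_\rho,q_\rho}$ among the rows, greedily in order of increasing $q$. Let $\omega\ne0$ be its exterior product, and put
$$\Phi=\phi_{\iota_1}(t_1)\wedge\dots\wedge\phi_{\iota_\rho}(t_\rho).$$
Each $\phi_{\iota_\nu,q}$ with $q<q_\nu$ lies in the span of the first $\nu-1$ basis rows. So the lexicographically lowest term of $\Phi$ is $\omega\,t_1^{q_1}\cdots t_\rho^{q_\rho}$.

The variable $\alpha$ enters $\Phi$ only through the $e\rho<D$ entries of the $f_{\iota_\nu}(\alpha,\lambda,t_\nu)$. We now use a dimension count in the manner of Abelson [1]. Consider power series in $t_1,\dots,t_\rho$ whose coefficients are germs in $(\alpha,\lambda)$. They form an integral domain, over which $e\rho$ homogeneous linear equations in $D$ unknowns have a nonzero solution. Hence some nonzero vector field $\xi\cdot\partial_\alpha$ over this ring annihilates all those entries, and therefore annihilates $\Phi$. Let $\xi^0(\alpha,\lambda)\ne0$ be the lexicographically lowest coefficient of $\xi$. Taking lowest terms gives
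$$(\xi^0\cdot\partial_\alpha)\,\omega=0.$$

Among germs at the centre, write $\omega=s^\kappa\omega'$ with $\omega'$ not divisible by $s$. Then
$$-\kappa\,(\xi^0\cdot\beta)\,\omega'+s\,(\xi^0\cdot\partial_\alpha)\,\omega'=0.$$
Suppose $\kappa\ge1$. Since $s$ is prime, $\xi^0(\alpha,\lambda)\cdot\beta$ vanishes on $s=0$. For fixed $(\alpha,\lambda)$, the nearby $\beta$ with $\alpha\cdot\beta=1$ fill an open part of a hyperplane that misses the origin, so they span $\mathbb C^D$. This forces $\xi^0=0$, a contradiction. Thus $\kappa=0$, and we may choose $P$ on $s=t=0$ with $\omega(P)\neq0$.

Let $M_0$ be the matrix of basis rows. Near $P$ it has a holomorphic right inverse, and every row of $M$ is a holomorphic combination of its rows. By hypothesis $s^{1-\ell}M_0Y$ is holomorphic, so we can solve $M_0Y^*=s^{1-\ell}M_0Y$ holomorphically. Then $MY^*=s^{1-\ell}MY$, and reducing modulo $s$ gives the claim. $\square$

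### 4.2 A Test Grammar

Let $T\in\mathbb C^{m\times m\times m}$ and $\pi\in\mathbb C^m\setminus\{0\}$, and choose $\eta$ with $\pi\cdot\eta=1$. Put $D=2m^4$. The vocabulary $\Gamma$ consists of the $3m$ markers and the words $a^\pm_d\in\mathcal A$, $b^\pm_d\in\mathcal B$ and $c^\pm_d\in\mathcal C$ for $d\in[D]$.

The *test grammar* has states $[m]$, start vector $\pi$ and branching tensor $T$. Its other rules are
$$h\to a^+_d\,h\,b^-_d,\qquad h\to b^+_d\,h\,c^-_d,\qquad h\to a^-_d\,h\,c^+_d,\qquad j\to y_j\,b^-_1,\qquad k\to z_k\,c^-_1,$$
all of weight $1$, and $h\to x_i\ i\ c^-_1$ of weight $\eta_h$.

A derivation counted by $F_{ijk}$ has two terminal rules, hence one branching node. The rule that emits $x_i$ spans both $y_j$ and $z_k$, and no word precedes it, so it is at the root. The order of the blocks then allows only the third kind of loop above the branching node, only the first on its left branch, and only the second on its right branch. Therefore
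$$F_{ijk}=\frac{b_1^-(c_1^-)^2\,T_{ijk}}{uvw},\qquad u=1-a^+\!\cdot b^-,\quad v=1-b^+\!\cdot c^-,\quad w=1-c^+\!\cdot a^-.\tag{3}$$

**Theorem 4.2.** *The sentence rank of the test grammar equals $\operatorname{rank}T$.*

*Proof.* Suppose an equivalent grammar has a branching tensor $T'$ of rank $r<\operatorname{rank}T$. Then $r<m^2$, so $2r^2<D$. Apply Lemma 3.1 to that grammar, and absorb the matrices of Definition 1 into the vectors. They now have length $r$, and $T'$ becomes $\langle\cdot,\cdot,\cdot\rangle$.

*Choosing a base point.* The set $\mathcal V=\{u=v=w=0\}$ is a product of three irreducible quadrics, so it is irreducible. Its projection to $(a,b)$ is dense in $\{u=0\}$, and similarly for the other pairs. Its projection to each single block of variables is dense.

For each of the finitely many $g\in\mathbb K_{ab}$ in Eq. 2, there is a nonzero polynomial $u^\kappa p(a,b)$, with $u\nmid p$, whose product with $g$ is integral over $\mathbb C[a,b]$. Every meromorphic branch of this product is locally bounded, hence holomorphic. The same holds for $\mathbb K_{bc}$ with $v$, for $\mathbb K_{ac}$ with $w$, and for $\mathbb K_c$ with a polynomial $p(c)$ alone. None of the polynomials $p$ vanishes identically on $\mathcal V$.

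The algebraic function $H(a)$ continues analytically along any path that avoids a fixed proper algebraic set, and so do $H(b)$ and $H(c)$. Choose a point of $\mathcal V$ that avoids these three sets and at which no $p$ and no coordinate vanishes. Continue $H(a)$, $H(b)$ and $H(c)$ separately to this point.

The identity given by Eqs. 2 and 3 persists, and each function still depends only on its own blocks of variables. For some $\ell\ge1$, all the functions from $\mathbb K_{ab}$, $\mathbb K_{bc}$ and $\mathbb K_{ac}$ become holomorphic on multiplication by $u^\ell$, $v^\ell$ and $w^\ell$ respectively. We mark these products with a hat. The vector $X_0$ is already holomorphic.

Absorb the unit $b_1^-(c_1^-)^2$ into $Z_k$ and $E_{ijk}$, and multiply the identity by $(uvw)^\ell$. Each term of $E_{ijk}$ becomes a multiple of $u^\ell$ or of $v^\ell$. Hence
$$\langle\hat X_i,\hat Y_j,\hat Z_k\rangle+w^\ell\langle X_0,\hat Y_{ij},\hat Z_k\rangle\equiv(uvw)^{\ell-1}T_{ijk}\pmod{(v^\ell,u^\ell)}.\tag{4}$$
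We now apply Lemma 4.1 three times.

*The pole $v$.* Take $s=v$, $\alpha=c^-$, $\beta=b^+$ and $\lambda=(b^-,c^+)$. Use $t=u$ as a coordinate in place of $a_1^+$. The index $\iota$ consists of $i$, $j$ and the values of the other coordinates of $a$. Thus $a$ is a function of $\iota$, $\lambda$ and $t$.

Let $f_\iota=(\hat X_i,\,w^\ell X_0)$, which does not involve $\beta$. Let $g_\iota$ be $\operatorname{diag}\hat Y_j$ stacked on $\operatorname{diag}\hat Y_{ij}$, which does not involve $\alpha$. Here $e=2r$. The lemma, applied to each $\hat Z_k$, gives holomorphic vectors $Z_k^*(b,c)$ with
$$\langle\hat X_i,\hat Y_j,Z^*_k\rangle+w^\ell\langle X_0,\hat Y_{ij},Z^*_k\rangle\equiv(uw)^{\ell-1}T_{ijk}\pmod{(v,u^\ell)}.$$
Move the base point to $P$, adjusting $a_1^-$ slightly so that $w=0$ still holds. Fix $(b^+,c^-)$ at their values there. In the remaining variables,
$$\langle\hat X_i,\hat Y_j,Z^*_k\rangle\equiv(uw)^{\ell-1}T_{ijk}\pmod{(u^\ell,w^\ell)}.$$

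*The pole $u$.* Take $s=u$, $\alpha=a^+$, $\beta=b^-$ and $\lambda=a^-$. Use $t=w$ in place of $c_1^+$. The index $\iota$ consists of $i$, $k$ and the other coordinates of $c^+$. Let $f_\iota=\hat X_i$ and $g_\iota=\operatorname{diag}Z_k^*$. The lemma, applied to each $\hat Y_j$, gives vectors $Y_j^*(a,b^-)$. Fixing $(a^+,b^-)$ at the new base point leaves
$$\langle\hat X_i,Y^*_j,Z^*_k\rangle\equiv w^{\ell-1}T_{ijk}\pmod{w^\ell}.$$

*The pole $w$.* Now $Y_j^*$ depends only on $\alpha=a^-$, and $Z_k^*$ only on $\beta=c^+$. Take $s=w$, $\iota=(j,k)$, $f_\iota=Y_j^*$ and $g_\iota=\operatorname{diag}Z_k^*$, with $t$ a dummy variable. The lemma, applied to each $\hat X_i$, gives a point at which
$$T_{ijk}=\langle X_i^*,Y_j^*,Z_k^*\rangle\quad\text{for all }i,j,k.$$
These vectors have length $r$, contradicting $r<\operatorname{rank}T$. $\square$

### 4.3 Almost Every Grammar

A *wrapping grammar* has states $[m]$, a branching tensor, and non-branching rules of the forms
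$$h\to x\,y,\qquad h\to x\,h',\qquad h\to h'\,x,\qquad h\to x\,h'\,y.$$
Write $\theta$ for the vector of its non-branching weights. The test grammar is a wrapping grammar over $\Gamma$. Call a weight vector $\theta$ over $n$ words *universal* if every such weight vector over $\Gamma$ arises from it by substitution.

**Lemma 4.3.** *If $n\ge50m^6$, there is a nonzero polynomial $\Delta$ such that every $\theta$ with $\Delta(\theta)\ne0$ is universal.*

*Proof.* The vector $\theta$ is a list of $\kappa=m^2+m$ bilinear forms and $2m^2$ linear forms on $\mathbb C^n$. Substitution pulls them back along a linear map $\varphi:E\to\mathbb C^n$, where $E=\mathbb C^\Gamma$. Since $\dim E\le15m^4$, we can regard $E\oplus(E^*)^\kappa\oplus\mathbb C^{2m^2}$ as a direct summand of $\mathbb C^n$.

Define $\theta_0$ as follows. Its $p$-th bilinear form sends $\big((e,\xi,\sigma),(e',\xi',\sigma')\big)$ to $\xi'_p(e)$, and its linear forms are the coordinates of $\sigma$. Consider the maps $\varphi(e)=(e,\xi(e),\sigma(e))$. The pull-back of $\theta_0$ along $\varphi$ depends on the pair of linear maps $(\xi,\sigma)$ through a linear isomorphism.

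By the implicit function theorem, for every $\theta$ near $\theta_0$ the pull-backs of $\theta$ cover a neighbourhood of zero. Scaling $\varphi$ by $\mu$ scales the linear forms by $\mu$ and the bilinear forms by $\mu^2$, so the pull-backs cover everything. Thus the universal vectors form a set with nonempty interior. This set is constructible, by quantifier elimination over $\mathbb C$, so it contains the complement of a hypersurface. $\square$

The main result follows.

**Theorem 4.4.** *Let $n\ge50m^6$.*

- *If $\Delta(\theta)\ne0$, then for every $T$ and every $\pi\ne0$ the wrapping grammar $(\theta,T,\pi)$ has sentence rank exactly $\operatorname{rank}T$.*
- *Consider L-PCFGs with $m$ latent states, $n$ words, root $S$, pre-terminals $P_1,\dots,P_n$ and skeletal rules*
$$S\to S\,S\mid P_x\,P_y\mid P_x\,S\mid S\,P_x\mid P_x\,M_x,\qquad M_x\to S\,P_y\qquad(x,y\in[n]).$$
*Almost every such L-PCFG has sentence rank $\operatorname{rank}T^{S\to S\,S}$, which exceeds $m^2/3$.*

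*Proof.* In the first case, some substitution turns the grammar into the test grammar for $(T,\pi)$. Eq. 1 and Theorem 4.2 give the lower bound, and the grammar itself attains it.

In the second case, summing out the $P_x$ and $M_x$ gives an equivalent wrapping grammar. Its branching tensor is $T^{S\to S\,S}$, and its $\theta$ is a polynomial function of the probabilities. Every sufficiently small positive $\theta$ occurs: let $P_x$ emit only $x$, let $M_x$ copy the state of its parent, and give the remaining probability to $S\to S\,S$. So $\Delta(\theta)$ is a nonzero polynomial on the parameter polytope, and it vanishes only on a null set. Finally, the possible values of $T^{S\to S\,S}$ form a set with nonempty interior, so §2 gives the bound on its rank. $\square$

For these grammars, an optimal exact decomposition of the given tensor has the least rank that any transformation of the grammar can reach.

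## 5 Small Vocabularies

We now remove the assumption of many kinds of wrapping. The rank can then fall sharply, although for generic grammars it stays superlinear.

### 5.1 A Saving from Negative Weights

Let $T\geq0$ with $\sum_{j,k}T_{ijk}=1$ for each $i$. In this subsection $a,b,c$ are single words. The PCFG $G_T$ has non-terminals $S,O,L,R$, with latent states written as subscripts, and rules
$$S\to x_i\,O_i,\qquad O_i\to a\,O_i\,c\mid L_j\,R_k,\qquad L_j\to a\,L_j\,b\mid y_j,\qquad R_k\to b\,R_k\,c\mid z_k.$$
Each rule for $S$ has probability $1/m$, the rule $O_i\to L_jR_k$ has probability $T_{ijk}/2$, and all others have probability $1/2$. The grammar is unambiguous.

**Theorem 5.1.** *For every such $T$:*

- *Every grammar with nonnegative weights that is equivalent to $G_T$ has rank at least $\operatorname{rank}T$.*
- *Some grammar with real weights that is equivalent to $G_T$ has rank at most $2m$.*

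*Proof.* Rescale the words $a,b,c$ by $\sqrt2$ and the start vector by $8m$. This is reversible and affects neither ranks nor signs. Now
$$F_{ijk}=\frac{T_{ijk}}{uvw},\qquad u=1-ab,\quad v=1-bc,\quad w=1-ac.$$

For the first part, apply Lemma 3.1 to the nonnegative grammar. Expand Eq. 2 into finitely many products $f_1(a,c)f_2(a,b)f_3(b,c)$ of nonnegative series. Each product is bounded coefficientwise by $1/(uvw)$. That series has coefficients $0$ and $1$, and the three exponents in each of its monomials satisfy the triangle inequalities.

In a nonzero product, fix one monomial in each of two factors. We see that the third factor has bounded coefficients, and that its two exponents differ by a bounded amount. Hence at $a=b=c=\tau\uparrow1$ each factor is $\mathcal O(1/(1-\tau))$, and a factor that depends on $c$ alone is a polynomial. The last two terms of Eq. 2 are therefore $\mathcal O((1-\tau)^{-2})$.

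In the first term, set to zero the entries of $X_i,Y_j,Z_k$ that occur in no nonzero product. The vectors $(1-\tau^2)X_i$, $(1-\tau^2)Y_j$ and $(1-\tau^2)Z_k$ are then bounded, so they converge along a subsequence. Multiplying Eq. 2 by $(1-\tau^2)^3$ shows that their limits satisfy $T_{ijk}=T'(X_i^*,Y_j^*,Z_k^*)$. This proves the first part.

For the second part, note that a sentence in $x_ia^*y_jb^*z_kc^*$ is determined by its markers and its monomial. It suffices to generate only such sentences, with the correct series. A factor $u^{-p}$ is generated by a chain of $p$ states with loops $h\to a\,h\,b$, and likewise for $v$ and $w$. The acyclic unit rules that link such states can be substituted away without raising the rank.

Call a series *free* if it is a sum of terms of the form $Q/(uw)^p$ or $Q/(vw)^p$, with $Q$ a real polynomial. Free series need no branching rules. For the first form, emit $x_i$, run the $a\cdots c$ loops, apply a rule $h\to a^e\,h'\,b^fz_kc^g$ for each monomial of $Q$, run the $a\cdots b$ loops, and emit $y_j$. The second form is symmetric.

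Define
$$A_i=\frac{(c-a)^i}{w^{i+1}},\qquad B_{jk}=\sum_{l=1}^m T_{ljk}\frac{(b-a)^l}{u^{l+1}},\qquad B'_{ijk}=\sum_{l>i}T_{ljk}\frac{b\,(b-a)^{l-i-1}}{u^{l-i+1}}.$$
Adding a multiple of $v$ to the numerator of a fraction with denominator $u^pw^qv$ changes it by a free series. We have $c-a=cu-av$ and $b-a=bw-av$. So, up to a free series,
$$\frac{A_iB_{jk}}{v}=\sum_l T_{ljk}\,\frac{c^ib^l\,u^{i-l-1}\,w^{l-i-1}}{v}.$$
The terms with $l<i$ are free. Modulo $v$ we have $bc\equiv1$ and $bw\equiv b-a$. Hence, again up to free series, the term $l=i$ is $T_{ijk}/(uvw)$ and the terms with $l>i$ sum to $B'_{ijk}/v$. We conclude that
$$\frac{T_{ijk}}{uvw}=\frac{A_iB_{jk}}{v}-\frac{B'_{ijk}}{v}+\text{a free series}.$$

Let $R_k$ generate $b^*z_kc^*$ with series $1/v$. For the first term, emit $x_i$, generate $A_i(a,c)$ by linear rules, and enter a single state $O$ shared by all $i$. Add the $m$ rules $O\to L'_k\,R_k$, where $L'_k$ generates $a^*y_jb^*$ with series $B_{jk}$ for every $j$.

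For the second term, add the $m$ rules $S\to L''_k\,R_k$, where $L''_k$ generates $x_ia^*y_jb^*$ with series $-B'_{ijk}$ for every $i,j$. The states $R_k$, $L'_k$ and $L''_k$ need only non-branching rules, so the rank is at most $2m$. $\square$

Scaling a slice of $T$ does not change its rank, so almost every stochastic $T$ has rank above $m^2/3$. Negative weights then save a factor of at least $m/6$. The construction passes the index $i$ across the branching node as the order of a pole, which is the mechanism excluded by Lemma 4.1.

### 5.2 A Bound for Every Vocabulary

Consider L-PCFGs with all skeletal rules $a\to b\,c$, as in [3], and with at least one pre-terminal. Let $K\ge3$ be $m$ times the number of in-terminals. The next proof counts transcendence degree, as is classical for polynomial evaluation [11]. We apply the count to the conjugates of a generating series.

**Theorem 5.2.** *For every vocabulary, almost every such L-PCFG has sentence rank at least*
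$$\sqrt{\tfrac12\tbinom K3}-1=(1-o(1))\frac{K^{3/2}}{\sqrt{12}}.$$

*Proof.* By Eq. 1 we may replace all words by one word $x$. The inside series then satisfy
$$H=x^2q+xLH+T(\cdot,H,H),\qquad f=\pi\cdot H,\tag{5}$$
where normalization determines the vector $q$ from the matrix $L$ and the tensor $T$. For almost every L-PCFG, the coordinates of $\vartheta=(L,T,\pi_1,\dots,\pi_{K-1})$ are algebraically independent over $\mathbb Q$. Assume this.

We compare $\vartheta$ with a special point $\vartheta_0$. There $L=0$, $\pi$ is uniform, and the only nonzero entries of $T$ are distinct numbers $T_{hhh}=\tau_h\in(0,\frac12)$.

*The conjugates of $f$.* At $\vartheta_0$,
$$f=\sum_h\frac{\pi_h}{2\tau_h}\Big(1-\sqrt{1-4\tau_h(1-\tau_h)x^2}\Big).$$
The radicands are squarefree and pairwise coprime, so this function has degree $2^K$ over $\mathbb C(x)$.

Suppose the degree at $\vartheta$ were smaller. Then finitely many series $x^if^j$ with $j<2^K$ would be linearly dependent. This is expressed by the vanishing of minors, which are polynomials in $\vartheta$ over $\mathbb Q$. They would vanish identically, and so also at $\vartheta_0$, a contradiction.

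By Bézout's theorem, Eq. 5 has at most $2^K$ nonsingular solutions over the algebraic closure of $\mathbb C(x)$. The conjugates of the series $H$ are nonsingular solutions. Hence there are exactly $2^K$ such solutions $H^\sigma$, and every $f_\sigma=\pi\cdot H^\sigma$ is a conjugate of $f$.

*Their transcendence degree.* By algebraic independence, we may treat $\vartheta$ as a vector of indeterminates in this step. At $(x,\vartheta)=(0,\vartheta_0)$ the solutions are $H_h^\sigma=(1-\sigma_h)/(2\tau_h)$ for $\sigma\in\{\pm1\}^K$, with Jacobian $\operatorname{diag}\sigma$. They extend analytically in $(x,\vartheta)$, and at this point
$$\frac{\partial f_\sigma}{\partial T_{hjk}}=\frac{\pi_h\,\sigma_h(1-\sigma_j)(1-\sigma_k)}{4\tau_j\tau_k}.$$
For $h<j<k$ these functions of $\sigma$ have distinct leading monomials $\sigma_h\sigma_j\sigma_k$, so they are linearly independent. The $f_\sigma$ therefore have transcendence degree at least $\binom K3$ over $\mathbb Q(x)$.

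*A grammar of rank $r$.* The inside series of an equivalent grammar of rank $r$ satisfy
$$H'=q'(x)+L'(x)H'+U^\top P,\qquad P_s=(VH')_s\,(WH')_s\quad(s\in[r]),$$
where $q'$ and $L'$ are polynomial and vanish at $x=0$. Eliminating $H'$ gives
$$P_s=\lambda_s(P)\,\mu_s(P),\qquad f=\nu(P).$$
The $2r+1$ affine forms $\lambda_s,\mu_s,\nu$ have $(2r+1)(r+1)$ coefficients in $\mathbb C(x)$, however many states the grammar has. Let $\mathbb F$ be the field that these coefficients generate over $\mathbb Q(x)$.

The series $P$ is a nonsingular solution, because its Jacobian is the identity at $x=0$. All its conjugates over $\mathbb C(x)$ are then nonsingular solutions of the same system, so they are algebraic over $\mathbb F$. Hence every $f_\sigma$ is algebraic over $\mathbb F$, and
$$\binom K3\le(2r+1)(r+1)\le2(r+1)^2.\qquad\square$$

## 6 Conclusion

For generic grammars with wrapping rules and a large enough polynomial vocabulary, the rank that governs parsing by tensor decomposition is determined by the distribution over sentences. For special grammars it is not, and cancellation can reduce it from quadratic to linear in the number of states.

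Our bounds concern exact equivalence of grammars, and do not constrain parsers of other kinds. We have not optimized the vocabulary size $50m^6$. For the generic grammars of §5.2, the sentence rank lies between $\Omega(K^{3/2})$ and $K^2$, and we have not determined its exponent.

## Footnotes

¹ For the same reason we study exact equivalence. Every distribution over sentences is within any $\epsilon>0$, in total variation, of a finitely supported one, which has rank zero.
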